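# NONCOMPUTABILITY OF THE OPTIMAL LONG-BLOCK ERROR IN NOISY LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\theta$ is estimated from $y=P(H\theta+\eta)+w$, where $\eta$ and $w$ are white noises and the $m\times n$ filter $P$ satisfies $\operatorname{tr}(PP^*)\le p$. Let $E_\infty$ be the least mean-square error per observation that linear filters and linear estimators can approach on long blocks of independent observations. When $H=I$, the water-filling formula of Hager and Luo gives $E_\infty$. We show that no computable formula covers general data. There is a single model with rational data for which $E_\infty$ is a noncomputable real number, Turing equivalent to the halting problem. Moreover, when the dimensions are part of the input, no algorithm approximates $E_\infty$ to within a certain fixed relative error. In both results, $H$ and the covariance of $\theta$ can be kept within any prescribed distance of multiples of the identity; the relative error depends on that distance. The proofs combine the theorem $\mathrm{MIP}^*=\mathrm{RE}$ with an exact identity that relates good filters to orthonormal eigenvectors of a nonnormal matrix.

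**Key words.** linear Bayesian estimation, mean-square error, block filters, water filling, noncomputability, nonlocal games

**AMS subject classifications.** 93E10, 94A15, 15A60, 03D35

## 1. Introduction

Let $\theta\in\mathbb C^n$ be a random signal with positive definite covariance $T^{-1}$. A sensor measures $H\theta+\eta$, applies a filter $P\in\mathbb C^{m\times n}$, and transmits the result. The receiver obtains

$$y=P(H\theta+\eta)+w. \tag{1.1}$$

The vectors $\theta,\eta,w$ are uncorrelated and have mean zero, and both noises have identity covariance. The best linear estimate of $\theta$ from $y$ has mean-square error

$$\operatorname{mse}(P)=\operatorname{tr}\big((PH)^*(I+PP^*)^{-1}PH+T\big)^{-1},$$

and the design problem is

$$\min_P\ \operatorname{mse}(P)\quad\text{subject to}\quad \operatorname{tr}(PP^*)\le p,\quad P\in\mathbb C^{m\times n}. \tag{1.2}$$

Problems of this form occur in sensor fusion and in the design of spreading and training sequences. Versions without $\eta$ were analyzed in [8, 13]. Hager and Luo [9] included $\eta$ and allowed $w$ to be colored. They reduced the problem to a permutation and a water-filling calculation in two cases: $H=I$, and, under a nondegeneracy hypothesis, $T=I$. If the constraint is placed on the transmitted energy instead of the filter gain, then whitening the measurement leads to the classical solution of Lee and Petersen [12] for all $H$ and $T$. One would like a comparable solution of (1.2) for all $H$ and $T$.

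A sensor usually sees a stream of observations, and it may filter $k$ independent ones together. This gives another instance of (1.2), with data $H\otimes I_k$, $T\otimes I_k$, $km$, and $kp$. Denote its optimal value by $kE_k$. Block diagonal filters show that $kE_k$ is subadditive, so

$$E_\infty:=\lim_{k\to\infty}E_k=\inf_k E_k. \tag{1.3}$$

This is the performance limit of linear processing for the model (1.1). When $H=I$, the results of [9], applied to the block problem, give $E_\infty=E_1$ in closed form.

We prove that an arbitrarily small departure from this case can make $E_\infty$ impossible to compute. Fix $0<\rho\le 1/12$. A *$\rho$-model* is a set of data $(H,T,m,p)$ in which $H$ and $T$ are $n\times n$ matrices with rational entries, $p$ is rational, and

$$\|H-I\|\le\rho,\qquad \|T-\tfrac13I\|\le\rho .$$

There are two main results.

(i) For one particular $\rho$-model, $E_\infty$ is a noncomputable real number (Theorem 6.3). That is, no program, even one written for this model alone, produces approximations to $E_\infty$ of arbitrary prescribed accuracy.

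(ii) There is a positive relative error, depending only on $\rho$, within which no algorithm approximates $E_\infty$ for all $\rho$-models (Theorem 7.2).

Result (i) excludes every expression for $E_\infty$ as the value of a finite-dimensional semialgebraic optimization problem with rational coefficients. This covers water filling with any rule for the permutation, time sharing, and semidefinite programs of any size. It also shows that the block length needed for a given accuracy has no computable bound.

Earlier negative results concern systems with more components or with memory. Linear filter design for many separate sensors is NP-hard [14]. Capacity is uncomputable for channels with memory [6], and for Gaussian channels whose noise spectrum is a suitably chosen computable function [1]. A recent preprint [20] proves uncomputability of capacity for memoryless Gaussian networks with finitely many rational gains. The model (1.1) has one sensor, one link, white noise, and one scalar power constraint.

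The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and Yuen [11], in the form with boundedly many answers due to Dong et al. [4]. Several other ingredients have precedents. Our packing problems are matrix versions of Roberson's projective packings [17], which were connected with games in [15]. The replacement of long words in unitaries by quadratic expressions is in the spirit of [5]. Computations have been encoded in a fixed set of operator relations or local interactions in [2, 7]; counter machines are used for this purpose in [7].

To obtain a single noncomputable optimum, every step of the reduction must preserve the optimal value exactly, since any fixed error would erase the later digits. Two constructions achieve this. The first is an error identity for (1.2). The second is a system of matrix equations in which violations of size $\varepsilon$ improve the objective by only $O(\varepsilon^2)$.

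Section 2 gives the error identity, and section 3 uses it to realize packing problems by filters. Section 4 converts polynomial equations to packing problems. Section 5 states what we need about games. Results (i) and (ii) are proved in sections 6 and 7.

**Notation.** The Euclidean norm of a vector is $|x|$, and the operator norm of a matrix is $\|A\|$. Projections are orthogonal. Given the block length $k$, a data matrix $J$ is identified with $J\otimes I_k$. For matrices of any size we put

$$\tau(A)=\operatorname{tr}(A)/k,\qquad \|A\|_2^2=\tau(A^*A).$$

The letter $C$ denotes a constant that may change from line to line and never depends on $k$.

We use three elementary facts. If $\Pi$ is a projection and $A$ is any matrix of the same size, the Eckart–Young theorem gives

$$\tau(\Pi)\le \operatorname{rank}(A)/k+\|\Pi-A\|_2^2. \tag{1.4}$$

For projections of order $dk$, expansion of the last term gives

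$$\tau(\Pi)+\tau(\Pi')=d+2\|\Pi\Pi'\|_2^2-\|\Pi+\Pi'-I\|_2^2. \tag{1.5}$$

Finally, let $A$ and $B$ be Hermitian, and let $\phi$ have Lipschitz constant $c$ on the union of their spectra. Comparing entries in eigenvector bases gives

$$\|\phi(A)Z-Z\phi(B)\|_2\le c\,\|AZ-ZB\|_2 . \tag{1.6}$$

## 2. Error structure

Let $\Lambda$ and $B$ be invertible $n\times n$ matrices. Put $L=B^{-1}\Lambda$, and assume that $L^*L-I$ is positive definite. We consider the data

$$H=(L^*L-I)(\Lambda+I)^{-1},\qquad T^{-1}=(\Lambda+I)(L^*L-I)^{-1}(\Lambda+I)^*. \tag{2.1}$$

When $\Lambda=2I$ and $B=I$, these are $H=I$ and $T=\frac13I$. Let $g(P)=\operatorname{mse}(0)-\operatorname{mse}(P)$ be the reduction in error achieved by $P$.

**LEMMA 2.1.** *For the data (2.1) and any block length,*

$$g(P)=\operatorname{tr}\big(P(\Lambda+I)^*(\Lambda+I)P^*\,(I+PL^*LP^*)^{-1}\big). \tag{2.2}$$

*For a vector $f\ne0$, put $z=|Lf|^2$ and $x=Lf/\sqrt z$. Then*

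$$\frac{|(\Lambda+I)f|^2}{1+z}=|f|^2+|Bx|^2-\delta,\qquad \delta:=\frac{|(I-z\Lambda^{-1})Bx|^2}{1+z}. \tag{2.3}$$

*If $PL^*LP^*$ is diagonal and the $f_j^*$ are the nonzero rows of $P$, then the corresponding vectors $x_j$ are orthonormal and*

$$g(P)=\operatorname{tr}(PP^*)+\sum_j|Bx_j|^2-\sum_j\delta_j. \tag{2.4}$$

*Proof.* By (2.1), $HT^{-1}=(\Lambda+I)^*$ and $I+HT^{-1}H^*=L^*L$. Hence $y$ has covariance $I+PL^*LP^*$, and the cross covariance of $\theta$ and $y$ is $(\Lambda+I)P^*$. This gives (2.2).

Since $\Lambda f=\sqrt z\,Bx$, formula (2.3) is the identity

$$\frac{|u+f|^2}{1+z}+\frac{|u-zf|^2}{z(1+z)}=|f|^2+\frac{|u|^2}{z}$$

with $u=\Lambda f$. If $PL^*LP^*$ is diagonal, then the $Lf_j$ are orthogonal, and (2.2) is the sum of the left sides of (2.3). $\square$

Multiplying $P$ on the left by a unitary matrix changes neither its power nor its error. The diagonal hypothesis can therefore always be arranged. The loss $\delta_j$ vanishes exactly when $Bx_j$ is an eigenvector of $\Lambda$ with eigenvalue $z_j$. When $\Lambda$ is not normal, this condition competes with the orthogonality of the $x_j$.

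## 3. Filters and subspace packing

A *packing problem* has finitely many vertices $i$, each with a dimension $d_i$ and a positive integer weight $w_i$. It also has a finite list of constraints $(i,j,J)$, where $J$ is a rational $d_i\times d_j$ matrix. We allow $i=j$ and repeated pairs. For any $k$ and any projections $\Pi_i$ of order $d_ik$, define

$$\operatorname{val}=\sum_iw_i\,\tau(\Pi_i),\qquad \Delta=\sum_{(i,j,J)}\|\Pi_iJ\Pi_j\|_2^2 .$$

The problem is *bounded by $(\alpha,K)$* if $\operatorname{val}\le\alpha+K\Delta$ for all $k$ and all choices of projections. It *reaches $\alpha$* if some sequence of choices has $\Delta\to0$ and $\operatorname{val}\to\alpha$. It is *simple* if all weights are 1, no constraint has $i=j$, and each unordered pair carries at most one constraint.

**LEMMA 3.1.** *From a packing problem and an integer $K\ge1$, one can construct a simple packing problem and integers $a,K'$ with the following properties for every $\alpha$. If the original problem is bounded by $(\alpha,K)$, then the new one is bounded by $(\alpha+a,K')$. If the original problem reaches $\alpha$, then the new one reaches $\alpha+a$.*

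*The new problem uses only the original dimensions, the original constraint matrices, and identity matrices. Its number of vertices and $K'$ are bounded in terms of $K$, the total weight, and the number and norms of the original constraints.*

*Proof.* Let $c$ bound the norms of the constraint matrices, and choose a positive integer $w\ge5Kc^2$. For each constraint $(i,j,J)$, introduce four new vertices $i',i'',j',j''$, the first two of dimension $d_i$ and the last two of dimension $d_j$. Put an identity constraint on each of the pairs

$$(i,i'),\quad(i',i''),\quad(j,j'),\quad(j',j'').$$

Call these pairs *links*. New vertices start with weight zero, and each link adds $w$ to the weight of both its ends. Replace $(i,j,J)$ by $(i'',j'',J)$.

Let $\operatorname{val}'$ and $\Delta'$ refer to this problem. Let $S$ be the sum of $\|\Pi_u+\Pi_v-I\|_2^2$ over all links $(u,v)$, and let $a$ be $w$ times the sum of the link dimensions. By (1.5) and the triangle inequality,

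$$\operatorname{val}'\le\operatorname{val}+a+2w\Delta'-wS,\qquad \Delta\le5\Delta'+5c^2S.$$

Thus the bound $(\alpha,K)$ implies the bound $(\alpha+a,5K+2w)$. Taking $\Pi_{i'}=I-\Pi_i$ and $\Pi_{i''}=\Pi_i$ proves the assertion about reaching.

Finally, replace each vertex by as many copies of weight 1 as its weight, and repeat each constraint between all copies of its two ends. The bound is preserved, as one sees by selecting a copy of largest rank from each group. Reaching is preserved by giving all copies the same projection. $\square$

**THEOREM 3.2.** *Consider a simple packing problem with at most $r$ vertices, total dimension $d$, and constraint matrices of norm at most $c$. Let $K\ge1$. One can construct a $\rho$-model and rational numbers $e_0$ and $\nu>0$ such that, for every $\alpha$:*

(a) *if the problem is bounded by $(\alpha,K)$, then $E_\infty\ge e_0-\nu\alpha$;*

(b) *if the problem reaches $\alpha$, then $E_\infty\le e_0-\nu\alpha$.*

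*The numbers $\nu$ and $n/d$ can be chosen to depend only on $r,c,K$, and $\rho$.*

*Proof.* We write the proof for exactly $r$ vertices; the same constants serve for fewer. For $i<j$, let $J_{ij}$ be the constraint matrix on $(i,j)$, or zero if there is none. Define a block upper triangular matrix $Y$ by

$$Y_{ii}=I,\qquad Y_{ij}=J_{ij}-\sum_{l<i}Y_{li}^*Y_{lj}\quad(i<j).$$

Its block columns $Y_i$ satisfy $Y_i^*Y_j=J_{ij}$ for $i<j$. The norms of $Y$ and $Y^{-1}$ are bounded in terms of $r$ and $c$.

Enlarge $Y$ to $Y\oplus I_m\oplus I_m$, so that it has $r+2$ block columns and order $n=d+2m$. In (2.1), take

$$\Lambda=Y\operatorname{diag}(\lambda_1I,\dots,\lambda_{r+2}I)Y^{-1},\qquad\lambda_i=2+i\sigma,\qquad B=I_d\oplus\beta I_{2m}.$$

Here $\sigma>0$ and $\beta\in[\frac12,1)$ are rational. Fix $\sigma$ so small that all $\lambda_i\le3$ and the inequalities defining a $\rho$-model hold for all $\beta$ sufficiently close to 1. Put

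$$\nu=1-\beta^2,\qquad p=\frac{m\beta^2}{2}\Big(\frac1{\lambda_{r+1}}+\frac1{\lambda_{r+2}}\Big),\qquad e_0=\operatorname{tr}T^{-1}-p-\beta^2m,$$

where the trace is that of the $n\times n$ matrix. We choose $\beta$ and $m$ below.

Let $\mathcal L_i$ be the range of $Y_i\otimes I_k$. It is an eigenspace of $\Lambda$, and $B$ acts on it as a scalar. In this proof, $C$ depends only on $r,c$, and $\rho$.

(a) Take a feasible filter with $PL^*LP^*$ diagonal, and put $D=k^{-1}\sum_j\delta_j$. Let $x_j^\circ$ be the component of $x_j$ in the first $dk$ coordinates. Since there are at most $mk$ rows, (2.4) gives

$$\frac{g(P)}k\le p+\beta^2m+\frac\nu k\sum_j|x_j^\circ|^2-D. \tag{3.1}$$

Assign $x_j$ to an index $i$ for which $\lambda_i$ is nearest to $z_j$. For $l\ne i$ we have $|z_j-\lambda_l|\ge\sigma/2$. Considering $z_j\le6$ and $z_j>6$ separately, we obtain

$$\frac{(1-z_j/\lambda_l)^2}{1+z_j}\ge\frac{\sigma^2}{252}.$$

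Expanding $Bx_j$ in the block columns of $Y$ now shows that $\operatorname{dist}(x_j,\mathcal L_i)^2\le C\delta_j$.

Let the columns of $X_i$ be the vectors assigned to $i$. Write $X_i=X_i'+X_i''$, where $X_i'$ is obtained by orthogonal projection onto $\mathcal L_i$. Then $\sum_i\|X_i''\|_2^2\le CD$. In particular, the vectors assigned to $r+1$ and $r+2$ contribute at most $CD$ to $k^{-1}\sum_j|x_j^\circ|^2$. Each other vector contributes at most $1/k$.

For $i\le r$, multiply $X_i$ on the right by a unitary matrix so that $X_i'$ has orthogonal columns. Delete the columns for which the column of $X_i'$ has length less than $1/2$. At most $CkD$ columns are deleted in all.

Let $\Pi_i$ project onto the inverse image under $Y_i$ of the range of $X_i'$. Its rank is the number of remaining columns, and

$$Y_i\Pi_i=X_i'A_i\quad\text{with}\quad\|A_i\|\le2\|Y\|.$$

For $i<l$, the relation $X_i^*X_l=0$ gives

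$$\|\Pi_iJ_{il}\Pi_l\|_2=\|A_i^*X_i'^*X_l'A_l\|_2\le C\big(\|X_i''\|_2+\|X_l''\|_2\big).$$

Hence $\Delta\le CD$, and

$$\frac1k\sum_j|x_j^\circ|^2\le\operatorname{val}+CD\le\alpha+C(K+1)D.$$

Choose $\beta$ so close to 1 that $\nu C(K+1)\le1$. Then (3.1) gives $E_k\ge e_0-\nu\alpha$ for every $k$.

(b) Take projections with $\Delta\to0$ and $\operatorname{val}\to\alpha$. After tensoring with identities, we may assume that $k\to\infty$. For $i\le r$, let the columns of $X_i$ be an orthonormal basis for the range of $Y_i\Pi_i$. Then

$$\|X_i^*X_l\|_2\le\|Y^{-1}\|^2\,\|\Pi_iJ_{il}\Pi_l\|_2\to0\qquad(i<l).$$

The last two eigenspaces absorb the unused rows and power. Solve

$$u+v=m-\operatorname{val},\qquad \frac{\beta^2u}{\lambda_{r+1}}+\frac{\beta^2v}{\lambda_{r+2}}=p-\sum_{i\le r}\frac{\tau(\Pi_i)}{\lambda_i}.$$

Both $u$ and $v$ are within $Cd$ of $m/2$. We choose $m$ to be a fixed multiple of $d$, large enough that $u,v\in[0,m]$. Let $X_{r+1}$ and $X_{r+2}$ consist of $\lfloor uk\rfloor$ and $\lfloor vk\rfloor$ orthonormal vectors in $\mathcal L_{r+1}$ and $\mathcal L_{r+2}$, respectively.

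For each column $x$ of $X_i$, give the filter the row $f^*$, where $f=\sqrt{\lambda_i}\,L^{-1}x$. In (2.3), this row has

$$z=\lambda_i,\qquad \delta=0,\qquad |f|^2=|Bx|^2/\lambda_i .$$

After zero rows are appended, the filter is feasible. Its operator norm is bounded, and the off-diagonal part of $PL^*LP^*$ tends to zero in $\|\cdot\|_2$. Deleting that part in (2.2) changes $g(P)/k$ by $o(1)$. By (2.3),

$$g(P)/k\to p+\alpha+\beta^2(m-\alpha)=p+\beta^2m+\nu\alpha .\qquad\square$$

## 4. Polynomial equations

A *system* consists of finitely many matrix variables and finitely many equations $f_l=0$. Each $f_l$ is a noncommutative polynomial with rational coefficients in the variables and their adjoints. Each variable has one of four types: unitary, projection, contraction, or positive semidefinite contraction. One projection variable $G$ is distinguished.

An *assignment* gives every variable a value of its type, all of one order $k$. Its *defect* is

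$$\varepsilon^2=\sum_l\|f_l\|_2^2.$$

We say that the system has *sharp value $\alpha$* if there is a constant $K$ such that

$$\tau(G)\le\alpha+K\varepsilon^2 \tag{4.1}$$

for all assignments, and some sequence of assignments has $\varepsilon\to0$ and $\tau(G)\to\alpha$.

**LEMMA 4.1.** *If a system has sharp value $\alpha$, then there are integers $w,K'$ and a packing problem that is bounded by $(\alpha+w,K')$ and reaches $\alpha+w$.*

*Proof.* We first express all variables through unitaries. Write a contraction as $(U+U')/2$ and a positive semidefinite contraction as $(2I+U+U^*)/4$. Write a projection as $(I+U)/2$, and add the equation $U=U^*$. Every assignment arises in this way.

Conversely, a unitary $U$ is within $\|U-U^*\|_2$ of a Hermitian unitary. Hence unitaries that satisfy the new equations with error $\varepsilon$ are within $C\varepsilon$ of unitaries that define an assignment of defect at most $C\varepsilon^2$. Let $U_1$ be the unitary that represents $G$.

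Consider all words in the letters $U_j,U_j^*$ whose length is at most the largest degree of an equation. Include the empty word $\emptyset$, and let $d$ be the number of words. The packing problem has a vertex 0 of dimension 1 and weight 1, and a vertex 1 of dimension $d$ and weight $w$.

If $\Pi_1$ has rank $l$, write $\Pi_1=YY^*/d$, where $Y^*Y=dI_l$. Partition $Y$ into $k\times l$ blocks $Y_v$ indexed by the words. Then

$$d\,\|\Pi_1J\Pi_1\|_2=\Big\|\sum_{u,v}J_{uv}Y_u^*Y_v\Big\|_2 .$$

We can therefore impose the following equations as packing constraints:

$$Y_v^*Y_v=Y_\emptyset^*Y_\emptyset,\qquad Y_\emptyset^*Y_{uv}=Y_{u^*}^*Y_v,\qquad \sum_vf_v\,Y_\emptyset^*Y_v=0,\qquad \Pi_0(Y_\emptyset-Y_{U_1})=0. \tag{4.2}$$

The first is imposed for every word $v$. The second is imposed for every word $uv$ whose first letter is $u$. The third is imposed for every equation $\sum_vf_vv=0$. Taking $Y_v=v(U)$ and $\Pi_0=G$ shows that the problem reaches $\alpha+w$.

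For the bound, put $\zeta=|l-k|/k$. The first constraints, together with $Y^*Y=dI$, give $\|Y_v^*Y_v-I\|_2^2\le C\Delta$. Since $Y_v$ has rank at most $k$, (1.4) shows that

$$\zeta\le C\Delta\quad\text{if } l>k. \tag{4.3}$$

Make the $Y_v$ square by deleting the same columns from each or by appending zero columns. Replace each by a unitary polar factor, and multiply all of them on the right by $Y_\emptyset^*$. Now $Y_\emptyset=I$, and the equations (4.2) hold with squared error at most $C(\Delta+\zeta)$.

Set $U_j=Y_{U_j}$. By induction on word length, $Y_v=v(U)$ with squared error at most $C(\Delta+\zeta)$. We thus obtain an assignment for which both the defect and $\|\Pi_0-\Pi_0G\|_2^2$ are at most $C(\Delta+\zeta)$. By (1.4) and (4.1),

$$\tau(\Pi_0)\le\alpha+C(\Delta+\zeta),$$

where $C$ does not depend on $w$. Choose $w\ge C$, and add $w\tau(\Pi_1)=wl/k$. If $l\le k$, this term equals $w-w\zeta$ and absorbs $C\zeta$. If $l>k$, use (4.3). In both cases $\operatorname{val}\le\alpha+w+K'\Delta$ for a suitable $K'$. $\square$

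## 5. Games

A *game* has a finite set of questions, numbered from 0, and the answers $1,\dots,s$. It specifies a rational probability distribution $\mu$ on pairs of questions. For each pair $(x,y)$ in the support of $\mu$, it specifies a set $\mathcal R_{xy}$ of rejected pairs of answers. For positive semidefinite matrices $F_{x,a}$ of order $k$, put

$$F_x=\sum_aF_{x,a},\qquad \operatorname{rej}(F)=\sum_{x,y}\mu(x,y)\sum_{(a,a')\in\mathcal R_{xy}}\tau(F_{x,a}F_{y,a'}).$$

Let $M_1,M_2,\dots$ be an effective list of all Turing machines, run on empty input.

**THEOREM 5.1** ([11] and [4, Thm. 6.10]). *There are an integer $s$, a constant $c_0>0$, and an algorithm that maps $e$ to a game $\mathcal G_e$ with $s$ answers such that:*

(a) *if $M_e$ halts, then there are projections $F_{x,a}$ of some finite order with all $F_x=I$ and $\operatorname{rej}(F)=0$;*

(b) *if $M_e$ does not halt, then $\operatorname{rej}(F)\ge c_0$ for all positive semidefinite $F_{x,a}$, of any order, with all $F_x=I$.*

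The form of the perfect strategies in (a) is recorded in [3, section 1] and [18, section 3.1]. Part (b) is the soundness statement for players who share a maximally entangled state and measure with $F_{x,a}$ and its transpose. In (a), $F_{x,a}F_{y,a'}=0$ for every rejected pair, since the trace of a product of two projections is its squared Frobenius norm.

**LEMMA 5.2.** *There is a constant $c_1>0$ such that, if $M_e$ does not halt, then all positive semidefinite contractions $F_{x,a}$ satisfy*

$$\ell(F):=\operatorname{rej}(F)+\sum_{x,y}\mu(x,y)\big(\|I-F_x\|_2^2+\|I-F_y\|_2^2\big)\ge c_1 .$$

*Proof.* Define $D_x=\max(F_x,1)^{-1/2}$ by functional calculus. Replace $F_{x,a}$ by $D_xF_{x,a}D_x$, and add the positive part of $I-F_x$ to the matrix with $a=1$. The new matrices are positive semidefinite and sum to $I$. Each differs from the old one by at most $2\|I-F_x\|_2$. Hence $c_0\le\ell(F)+4s^2\sqrt{\ell(F)}$. $\square$

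## 6. A noncomputable optimum

We now place all the games $\mathcal G_e$ in one finite system. The space is divided into levels $t=0,1,\dots$ of relative dimension $2^{-t-1}$. A counter machine generates the constraints for each level. A level whose constraints can be met contributes the fraction $b^{-t-1}$ of its dimension to $G$. For large $b$, this factor outweighs the growth of errors during the computation.

**The machine.** A counter machine [16] has finitely many states and nonnegative integer counters $n_0,\dots,n_{h-1}$. Each state $q$ carries one instruction. A *move* adds a fixed vector $u\in\{0,\pm1\}^h$ to the counters and passes to a state $q'$. A *test* of counter $j$ passes to $q'$ if $n_j=0$ and to $q''$ otherwise. Some states carry a label, which is either "$=$" or a pair of answers $(a,a')$.

The *run on $t$* starts in state $q_0$ with counters $(t,0,\dots,0)$ and ends at the first return to $q_0$. We fix a machine, an integer $\kappa$, and a computable increasing sequence $t_1<t_2<\cdots$ with the following properties.

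- The run on $t$ takes at most $\kappa(t+1)$ steps, keeps all counters below $\kappa(t+1)$, and restores their initial values.
- If $t$ is not one of the $t_e$, no labeled state is visited.
- If $t=t_e$, the triples (label, $n_1$, $n_2$) at the visits to labeled states are exactly $(=,x,x)$ for the questions $x$ of $\mathcal G_e$, and $((a,a'),x,y)$ for $(a,a')\in\mathcal R_{xy}$.

To obtain such a machine, take a counter program that runs forever and goes through these triples for $\mathcal G_1,\mathcal G_2,\dots$ in turn. Let $t_e$ be the step at which it finishes $\mathcal G_e$. On input $t$, execute $t$ steps of this program without labels, to learn whether $t=t_e$ for some $e$. If so, clear its counters and execute it again, using labeled states only during the work on $\mathcal G_e$. Then restore all counters. Each stage takes $O(t+1)$ steps.

**The system.** Let $b\ge2$ be an integer. The variables are:

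- a positive semidefinite contraction $X$;
- projections $G,Q,W$, projections $R_a,R'_a$ for each answer $a$, and a projection $S_q$ for each state $q$;
- unitaries $U,V_0,\dots,V_{h-1}$;
- contractions $A,N_0,\dots,N_{h-1}$, a contraction $Y_q$ for each test state, and the entries of a $2\times2$ block matrix $Z$ and a $2\times b$ block matrix $Z'$.

Write $O=S_{q_0}$ and $V^u=V_0^{u_0}\cdots V_{h-1}^{u_{h-1}}$. The first equations create the levels and transfer dimension between them:

$$Z^*Z=I,\qquad Z(X\oplus X)=(I\oplus\tfrac12X)Z, \tag{6.1}$$

$$Z'^*Z'=I_b\otimes Q,\quad (W\oplus Q)Z'=Z',\quad (X\oplus2X)Z'=Z'(I_b\otimes X),\quad QG=XG=G. \tag{6.2}$$

We impose the following commutation relations. The matrix $X$ commutes with $Q,W,O,U,V_1$, and all $R_a$. The matrices $W$ and $U$ commute. The $V_j$ commute with one another. Each $R_a$ commutes with all $S_q$, all $N_j$, and the $V_j$ with $j\ne1$. Each $R'_a$ commutes with the $V_j$ with $j\ne2$.

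The initial conditions are

$$\sum_aR_a=I,\qquad N_0O=XO,\qquad N_jO=O\ \ (j>0),\qquad O-(X/\kappa)^hW=A-UAU^*. \tag{6.3}$$

For a move from $q$ to $q'$, we require

$$S_{q'}V^uS_q=V^uS_q,\qquad N_jV^uS_q=2^{-u_j}V^uN_jS_q\quad\text{for all }j. \tag{6.4}$$

For a test of counter $j$ in state $q$, we require

$$(I-S_{q'})S_q=2Y_q(I-N_j)S_q,\qquad (I-S_{q''})(I-N_j)S_q=0. \tag{6.5}$$

For a state $q$ labeled "$=$" or $(a,a')$, we require, respectively,

$$(R_a-R'_a)S_q=0\ \text{ for all }a,\qquad\text{or}\qquad R_aR'_{a'}S_q=0. \tag{6.6}$$

Put $\chi_t=0$ if $t=t_e$ and $M_e$ does not halt, and put $\chi_t=1$ otherwise. Define

$$\alpha=\sum_{t\ge0}\chi_t\,(2b)^{-t-1}. \tag{6.7}$$

**LEMMA 6.1.** *There are assignments with $\varepsilon\to0$ and $\tau(G)\to\alpha$.*

*Proof.* Fix a cutoff $\bar t$, and take $k$ sufficiently divisible. Let $X$ have the eigenvalue $2^{-t}$ with multiplicity $2^{-t-1}k$ for each $t<\bar t$, and let it vanish on the remaining space. We call the eigenspace for $2^{-t}$ *level $t$*. The eigenvalues of $X\oplus X$ and $I\oplus\frac12X$ can be matched to within $2^{-\bar t}$. Thus a unitary $Z$ satisfies (6.1) with an error that tends to zero as $\bar t\to\infty$. All other equations will hold exactly.

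On a level with $\chi_t=1$, put $l=\kappa2^t$ and identify the level with $\ell^2(\mathbb Z_l^h)\otimes\mathbb C^{k_t}$. If $t=t_e$, take projections $F_{x,a}$ on $\mathbb C^{k_t}$ as in Theorem 5.1(a). For all other $x$, and for all $x$ when $t$ is not one of the $t_e$, take $F_{x,1}=I$ and $F_{x,a}=0$ for $a>1$.

On this level, let $W=I$ and let $V_j$ increase coordinate $j$ cyclically. At the cell $(n_0,\dots,n_{h-1})$, where $0\le n_j<l$, set

$$N_j=2^{-n_j}I,\qquad R_a=F_{n_1,a},\qquad R'_a=F_{n_2,a}.$$

Let $S_q$ project onto the cells that the run on $t$ visits in state $q$. No counter wraps around during the run. The commutation relations, (6.4), and (6.6) follow. So does (6.5) with a diagonal contraction $Y_q$, because $1-2^{-n_j}\ge\frac12$ whenever $n_j>0$.

The projection $O$ selects the single cell $(t,0,\dots,0)$, so $O-l^{-h}I$ has trace zero on the level. Let $U$ permute all the cells in one cycle. Partial sums along that cycle give a diagonal contraction $A$ with $O-l^{-h}I=A-UAU^*$. Thus (6.3) holds.

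On the other levels and on $\ker X$, set $U=V_j=R_1=I$, and set $W,A,N_j,Y_q,S_q,R'_a$, and the remaining $R_a$ equal to zero.

Let $W_t$ be the part of $W$ on level $t$. Choose a projection $Q_t$ on level $t$ so that

$$b\,\tau(Q_t)=\tau(W_t)+\tau(Q_{t+1}),\qquad Q_{\bar t}=0.$$

This is possible because the recursion gives $\tau(Q_t)\le2^{-t-1}$. Set $Q=\sum_tQ_t$ and $G=Q_0$. Let $Z'$ map the range of $I_b\otimes Q_t$ isometrically onto that of $W_t\oplus Q_{t+1}$ for each $t$, and let it vanish on the orthogonal complement of these spaces. Then (6.2) holds, and $\tau(G)$ is the sum of the terms of (6.7) with $t<\bar t$. $\square$

**LEMMA 6.2.** *If $b$ is sufficiently large, then there is a constant $K$ such that $\tau(G)\le\alpha+K\varepsilon^2$ for every assignment.*

*Proof.* The constants $C$ below are independent of $b$ and $t$. Constants that may depend on $b$ are written $C_b$.

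*Step 1: the levels.* Replace $Z$ by a unitary polar factor, which moves it by at most $\varepsilon$. Let

$$\Sigma=\{0\}\cup\{2^{-t}:t\ge0\},\qquad \phi(x)=\operatorname{dist}(x,\Sigma).$$

We have $\phi(1)=0$ and $\phi(x/2)\le\phi(x)/2$. By (6.1) and (1.6),

$$\sqrt2\,\|\phi(X)\|_2\le\tfrac12\|\phi(X)\|_2+C\varepsilon .$$

We may therefore move $X$ by at most $C\varepsilon$ so that its spectrum lies in $\Sigma$. The equations (6.2) then hold with error $C_b\varepsilon$, and all others hold with error $C\varepsilon$.

Let $\Pi_t$ be the spectral projection of $X$ for $2^{-t}$. The indicator function of $2^{-t}$ has Lipschitz constant $2^{t+1}$ on $\Sigma\cup\{2\}$. Applying (1.6) and then (1.4) to (6.1), we obtain

$$2\tau(\Pi_0)\le1+C\varepsilon^2,\qquad 2\tau(\Pi_t)\le\tau(\Pi_{t-1})+C4^t\varepsilon^2\quad(t\ge1).$$

Hence

$$\tau(\Pi_t)\le2^{-t-1}+C4^t\varepsilon^2. \tag{6.8}$$

For $D\in\{Q,W,O\}$, let $D_t\le\Pi_t$ be the spectral projection of $\Pi_tD\Pi_t$ for $[\frac12,1]$. The matrix $\Pi_tD\Pi_t$ is within $\|[D,\Pi_t]\|_2$ of both its own square and $D\Pi_t$. Consequently,

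$$\|D_t-D\Pi_t\|_2\le3\|[D,\Pi_t]\|_2\le C2^t\varepsilon. \tag{6.9}$$

*Step 2: the computation.* Suppose that $\chi_t=0$, so that $t=t_e$ and $M_e$ does not halt. In this step, $\approx$ denotes equality up to $C^{t+1}\varepsilon$ in $\|\cdot\|_2$. For a contraction $\Xi$, a state $q$, and a counter vector $\mathbf n$, define

$$\operatorname{err}(\Xi;q,\mathbf n)=\|S_q\Xi-\Xi\|_2+\sum_j\|N_j\Xi-2^{-n_j}\Xi\|_2 .$$

If one step of the machine leads from $(q,\mathbf n)$ to $(\tilde q,\mathbf n+u)$, then

$$\operatorname{err}(V^u\Xi;\tilde q,\mathbf n+u)\le C\big(\operatorname{err}(\Xi;q,\mathbf n)+\varepsilon\big). \tag{6.10}$$

For a move, this follows on multiplying (6.4) by $\Xi$ on the right. For a test, $u=0$. If $n_j=0$, use the first equation in (6.5). If $n_j>0$, use the second and divide by $1-2^{-n_j}\ge\frac12$.

Let $\Gamma_i$ be the product of the unitaries $V^u$ for the first $i$ steps, with later steps on the left. By (6.3) and (6.9), the error of $O_t$ at the initial configuration is at most $C2^t\varepsilon$. The run has $O(t+1)$ steps. Thus (6.10) shows that the error of $\Gamma_iO_t$ at the $i$th configuration is at most $C^{t+1}\varepsilon$.

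Define the projections

$$F_{x,a}=V_1^{-x}R_aV_1^x,\qquad F'_{y,a}=V_2^{-y}R'_aV_2^y.$$

Suppose that $(n_1,n_2)=(x,y)$ after step $i$. Using the commutation relations $O((t+1)^2)$ times, we get

$$\Gamma_i^*R_a\Gamma_i\approx F_{x,a},\qquad \Gamma_i^*R'_a\Gamma_i\approx F'_{y,a},\qquad \Gamma_{\rm end}\approx I.$$

The last relation holds because the run restores the counters. Applying (6.6) at the labeled visits gives $F'_{y,a}O_t\approx F_{y,a}O_t$ for every question $y$, and then

$$F_{x,a}F_{y,a'}O_t\approx0\quad\text{for }(a,a')\in\mathcal R_{xy}. \tag{6.11}$$

We next show that $F_{x,a}$ nearly commutes with $O_t$. Choose a step $i$ after which $n_1=x$. Since $R_a$ nearly commutes with the $S_q$ and $N_j$, the error of $R_a\Gamma_iO_t$ at the $i$th configuration is also at most $C^{t+1}\varepsilon$. Apply (6.10) from there to the end of the run. The resulting matrix is

$$\Gamma_{\rm end}\Gamma_i^*R_a\Gamma_iO_t\approx F_{x,a}O_t,$$

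and the final state is $q_0$. Hence $OF_{x,a}O_t\approx F_{x,a}O_t$.

The commutation relations for $X$ and (1.6) give $\Pi_tF_{x,a}O_t\approx F_{x,a}O_t$ as well. By (6.9), $O_tF_{x,a}O_t\approx F_{x,a}O_t$. Taking adjoints, we conclude that $O_tF_{x,a}\approx F_{x,a}O_t$.

The matrices $\tilde F_{x,a}=O_tF_{x,a}O_t$ are positive semidefinite contractions on the range of $O_t$, and $\sum_a\tilde F_{x,a}\approx O_t$. For rejected answers, (6.11) gives

$$\tau(\tilde F_{x,a}\tilde F_{y,a'})=\|F_{x,a}O_tF_{y,a'}\|_2^2\le C^{t+1}\varepsilon^2.$$

If $O_t\ne0$, apply Lemma 5.2 on its range, with the trace $\tau/\tau(O_t)$. In all cases we obtain

$$\tau(O_t)\le C^{t+1}\varepsilon^2. \tag{6.12}$$

*Step 3: the size of $W_t$.* Still assuming that $\chi_t=0$, put $\omega=\tau(W_t)$. Multiply the last equation in (6.3) by $W_t$ and take the trace. By the Cauchy–Schwarz inequality, the error is at most $C\varepsilon\sqrt\omega$. The definition of $W_t$ gives

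$$\tau(W_tO)\le\|O\Pi_t\|_2^2,\qquad \tau\big(W_t(X/\kappa)^hW\big)\ge\tfrac12(\kappa2^t)^{-h}\omega .$$

The matrix $W_t-U^*W_tU$ has rank at most $2\omega k$, and its $\|\cdot\|_2$ norm is at most $C2^t\varepsilon$. Therefore

$$\big|\tau\big(W_t(A-UAU^*)\big)\big|=\big|\tau\big((W_t-U^*W_tU)A\big)\big|\le C2^t\varepsilon\sqrt\omega.$$

It follows that

$$\tfrac12(\kappa2^t)^{-h}\omega\le\|O\Pi_t\|_2^2+C2^t\varepsilon\sqrt\omega .$$

By (6.9) and (6.12), $\omega\le C^{t+1}\varepsilon^2$. When $\chi_t=1$, we use (6.8) instead. Thus there is an integer $C_1\ge4$, independent of $b$, such that

$$\tau(W_t)\le\chi_t2^{-t-1}+C_1^{\,t+1}\varepsilon^2\quad\text{for all }t. \tag{6.13}$$

*Step 4: summation.* Put $Z'_t=Z'(I_b\otimes Q_t)$. By (6.2), (1.6), and (6.9), each of the relations

$$Z_t'^*Z_t'=I_b\otimes Q_t,\qquad Z'(I_b\otimes\Pi_t)=(\Pi_t\oplus\Pi_{t+1})Z'=(W_t\oplus Q_{t+1})Z'$$

holds with error at most $C_b2^t\varepsilon$. Hence $I_b\otimes Q_t$ is within $C_b2^t\varepsilon$ of $Z_t'^*(W_t\oplus Q_{t+1})Z_t'$. By (1.4),

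$$b\,\tau(Q_t)\le\tau(W_t)+\tau(Q_{t+1})+C_b4^t\varepsilon^2. \tag{6.14}$$

The equations $QG=XG=G$ give $\|G-Q_0G\|_2\le C_b\varepsilon$, so that $\tau(G)\le\tau(Q_0)+C_b\varepsilon^2$. Iterating (6.14) and inserting (6.13), we find

$$\tau(G)\le\alpha+C_b\,\varepsilon^2\Big(1+\sum_{t\ge0}(C_1/b)^{t+1}\Big).$$

The series converges for $b>C_1$. $\square$

**THEOREM 6.3.** *For every $0<\rho\le1/12$, there is a $\rho$-model for which $E_\infty$ is not a computable real number. More precisely, $E_\infty$ is Turing equivalent to the halting problem.*

*Proof.* Fix $b$ as in Lemma 6.2. By Lemmas 6.1 and 6.2, the system has the sharp value $\alpha$ of (6.7). Lemmas 4.1 and 3.1 give a simple packing problem that reaches $\alpha+a$ and is bounded by $(\alpha+a,K)$, for some integers $a$ and $K$. Theorem 3.2 gives a $\rho$-model with

$$E_\infty=e_0-\nu(\alpha+a),$$

where $e_0$ and $\nu>0$ are rational.

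The digits of $\alpha$ in base $2b\ge4$ are the numbers $\chi_t\in\{0,1\}$. Two numbers with such digits that first differ at index $t$ are at least $\frac23(2b)^{-t-1}$ apart. Hence approximations to $E_\infty$ determine each $\chi_{t_e}$, and so decide whether $M_e$ halts. Conversely, an oracle for halting supplies all the $\chi_t$. $\square$

**COROLLARY 6.4.** *The model of Theorem 6.3 has the following properties.*

(a) *$E_\infty$ is transcendental, and $E_k>E_\infty$ for every $k$.*

(b) *For every computable function $f$ on the positive integers, there are infinitely many $j$ such that $E_k>E_\infty+1/j$ for all $k\le f(j)$.*

(c) *No computable sequence of lower bounds for $E_\infty$ has supremum $E_\infty$.*

*Proof.* By quantifier elimination over the reals [19], $E_k$ is algebraic and can be computed from $k$. Algebraic numbers are computable, so (a) follows. If (b) failed, then $\min_{k\le f(j)}E_k$ would be within $1/j$ of $E_\infty$ for all large $j$. If (c) failed, one could list upper and lower bounds until two of them were as close as desired. Either conclusion contradicts Theorem 6.3. $\square$

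*Remark.* The data are real, and the results also hold for real filters. Replacing each complex entry by its real $2\times2$ representation doubles the block length and preserves the power and error per observation.

## 7. Approximation to fixed accuracy

To obtain a fixed relative gap, we need packing problems with a bounded number of constraints. We use quantum expanders for this purpose.

Hastings [10] showed that, for all large $D$, there are unitaries $v_1,v_2$ of order $D$ such that the map

$$X\mapsto\tfrac14\sum_{j=1}^2\big(v_jXv_j^*+v_j^*Xv_j\big)$$

has all its eigenvalues on the traceless matrices at most $0.9$. Hence $\sum_j\|[v_j,X]\|_F^2\ge0.4\|X\|_F^2$ for traceless $X$, where $\|\cdot\|_F$ is the Frobenius norm. Take entrywise real and imaginary parts, and approximate them by rationals. This gives rational matrices $u_1,\dots,u_4$ of norm at most 2 such that

$$\big\|X-\tfrac{\operatorname{tr}X}{D}I\big\|_F^2\le10\sum_{j=1}^4\|[u_j,X]\|_F^2\quad\text{for all }X\in\mathbb C^{D\times D}. \tag{7.1}$$

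These conditions are decidable. Such matrices, with $D$ above any given bound, can therefore be found by search.

**LEMMA 7.1.** *There are constants $w,K$, and $c_2>0$, and an algorithm that maps $e$ to a packing problem with two vertices of the same dimension $d$, such that:*

(a) *if $M_e$ halts, the problem reaches $d(w+1/s)$;*

(b) *otherwise, it is bounded by $\big(d(w+1/s-c_2),K\big)$.*

*The weights and the number and norms of the constraints are bounded independently of $e$.*

*Proof.* List pairs $(x_i,y_i)$, $1\le i\le N$, with repetitions, so that the uniform distribution on the list is $\mu$. Let

$$\Omega=\{1,\dots,N\}\times\{1,2\}\times\{1,\dots,s\}.$$

Give $(i,1,a)$ the label $(x_i,a)$, and give $(i,2,a)$ the label $(y_i,a)$. Let $\mathcal S$ be the group of signed permutation matrices on $\mathbb C^\Omega$ that preserve labels. The matrices commuting with $\mathcal S$ are the diagonal matrices whose entries depend only on the label.

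Choose $D\ge|\mathcal S|$ and matrices as in (7.1). We work on $\mathbb C^D\otimes\mathbb C^\Omega$, of dimension $d=2sND$, with $u_1,\dots,u_4$ acting on the first factor. Let $u_0$ be block diagonal with $D$ blocks from $\mathcal S$, in which each element occurs at least $D/(2|\mathcal S|)$ times.

Let $J$ act on the second factor. It has the entry 1 in the positions $((i,1,a),(i,2,a'))$ with $(a,a')\in\mathcal R_{x_iy_i}$, and in the positions $((i,j,a),(i,j,a'))$ with $a\ne a'$. Its other entries are zero, so $\|J\|\le2s$.

The packing problem has projections $\Pi$ and $\Pi'$ with weights $w+1$ and $w$. Its constraints are

$$\Pi'\Pi=0,\qquad \Pi J\Pi=0,\qquad \Pi'u_j\Pi=\Pi'u_j^*\Pi=0\quad(0\le j\le4).$$

If $M_e$ halts, take the projections of Theorem 5.1(a). Let $\Pi$ be $I_D$ tensored with the block diagonal matrix that has $F_{x,a}$ at every index labeled $(x,a)$, and let $\Pi'=I-\Pi$. Then $\Delta=0$ and $\operatorname{val}=d(w+1/s)$.

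Suppose that $M_e$ does not halt. For the rest of this proof, divide $\tau$ and $\|\cdot\|_2^2$ by $d$ on matrices of order $dk$. Put

$$\pi^2=\sum_{j=0}^4\|[u_j,\Pi]\|_2^2,\qquad S=\|\Pi+\Pi'-I\|_2^2.$$

Since $\|[u,\Pi]\|_2^2=\|(I-\Pi)u\Pi\|_2^2+\|(I-\Pi)u^*\Pi\|_2^2$, we have

$$\pi^2\le C(\Delta/d+S). \tag{7.2}$$

Let $X$ be the normalized partial trace of $\Pi$ over $\mathbb C^D$, and let $\bar X$ be the average of $\gamma X\gamma^*$ over $\gamma\in\mathcal S$. Applying (7.1) blockwise gives $\|\Pi-I_D\otimes X\|_2\le C\pi$. The average of $\|[\gamma,X]\|_F^2$ over $\mathcal S$ is $2\|X-\bar X\|_F^2$. By the choice of $u_0$,

$$\|I_D\otimes(X-\bar X)\|_2\le\|[u_0,I_D\otimes X]\|_2\le C\pi .$$

Thus $\Phi=I_D\otimes\bar X$ satisfies $\|\Pi-\Phi\|_2\le C\pi$ and $\tau(\Phi)=\tau(\Pi)$. The matrix $\bar X$ is block diagonal, and its blocks are positive semidefinite contractions $F_{x,a}$ that depend only on the label.

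Since $F_{x,a}^2\le F_{x,a}$,

$$\|I-F_x\|_2^2\le1-\tau(F_x)+\sum_{a\ne a'}\tau(F_{x,a}F_{x,a'}).$$

Averaging over the list and applying Lemma 5.2, we obtain

$$c_1\le2-2s\,\tau(\Pi)+2s\,\tau(\Phi J\Phi J^*)\le2-2s\,\tau(\Pi)+2s\|\Pi J\Pi\|_2^2+C\pi .$$

Bound the last term by $c_1/2+C\pi^2$, and use (7.2). With $c_2=c_1/(4s)$, this gives

$$\tau(\Pi)\le1/s-c_2+C(\Delta/d+S).$$

By (1.5), $\operatorname{val}/d\le\tau(\Pi)+w(1+2\Delta/d-S)$. The constant $C$ is independent of $e$ and $w$, so any integer $w\ge C$ gives (b). $\square$

**THEOREM 7.2.** *For every $0<\rho\le1/12$, there are a number $\epsilon>0$ and an algorithm that maps $e$ to a $\rho$-model and a rational number $\gamma$ such that*

$$E_\infty\le\gamma\ \text{ if }M_e\text{ halts},\qquad E_\infty\ge\gamma+\epsilon n\ \text{ otherwise}.$$

*Consequently, no algorithm approximates $E_\infty$ with relative error $\epsilon/10$ for all $\rho$-models.*

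*Proof.* Apply Lemma 3.1 and Theorem 3.2 to the packing problem of Lemma 7.1. Neither construction requires knowing whether $M_e$ halts. Put

$$\gamma=e_0-\nu\big(a+d(w+1/s)\big).$$

If $M_e$ halts, then $E_\infty\le\gamma$. Otherwise, $E_\infty\ge\gamma+\nu c_2d$. The simple packing problem has a bounded number of vertices, all of dimension $d$, and its constant $K'$ is bounded. Hence $\nu$ can be taken independent of $e$, and $n\le Cd$. This proves the first assertion.

The zero filter gives $E_\infty\le\operatorname{tr}T^{-1}\le4n$. An approximation with relative error $\epsilon/10$ therefore has absolute error less than $\epsilon n/2$, and it would decide whether $M_e$ halts. $\square$

## 8. Conclusions

For $H=I$, water filling gives the least error of linear filtering in (1.1) at every block length. Arbitrarily close to this case, there is a model with rational data whose limiting error is noncomputable. Over all such nearby models, even a fixed relative accuracy is out of reach. The cause is visible in (2.4): the rows of a good filter must correspond to orthonormal approximate eigenvectors of a matrix that need not be normal. On long blocks, this requirement can express any finite system of polynomial equations in unitary matrices.

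The results concern linear filters and the limit (1.3). For each fixed block length, problem (1.2) with rational data remains decidable. Our dimensions are very large and our gap is very small, and we have not tried to optimize either. The smallest $n$ for which $E_\infty$ can be noncomputable is left open.
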